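\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cut}{cut}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{The Approximation Threshold of Nonnegative Matrix Over-Approximation Is the Factorization Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a nonnegative matrix $V$ and a rank $K$, nonnegative matrix over-approximation asks for nonnegative factors with $WH\ge V$ whose product has the smallest sum of entries. Leplat, Nesterov, Gillis and Glineur proposed this problem as a way to compute nonnegative matrix factorizations by conic optimization. They showed that it is convex for $K=1$, while for $K\ge2$ their guarantee concerns stationarity only. In this paper, we determine how well the problem can be solved globally. First, every stationary point is within a factor $K$ of the global optimum. With a linear safeguard, their successive linearization method reaches this bound from any feasible starting point at rate $\mathcal O(1/i)$. Second, the factor $K$ is optimal for every fixed $K\ge 2$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm has ratio $K-\varepsilon$, even if $V$ is binary and the output may have any constant rank. The proof amplifies a single fixed gap for balanced cuts, recently shown to be NP-hard. It also shows that the companion under-approximation problem admits no constant ratio, even for $K=1$.
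\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) represents a matrix $V\in\R_+^{F\times N}$, exactly or approximately, by a product $WH$ with $W\in\R_+^{F\times K}$ and $H\in\R_+^{K\times N}$; see~\cite{gillis} for its theory and applications. The algorithms used in practice are local. Their analyses typically establish stationarity and do not compare the result with a global optimum.

Leplat, Nesterov, Gillis and Glineur~\cite{source} approached NMF through two one-sided problems. The one that performed better in their experiments is nonnegative matrix over-approximation (NMO):
\begin{equation}\label{eq:nmo}
\opt_K(V)=\min\big\{\|WH\|_1 \;\big|\; W\in\R_+^{F\times K},\ H\in\R_+^{K\times N},\ WH\ge V\big\}.
\end{equation}
Here $\|\cdot\|_1$ is the sum of the absolute values of the entries, and inequalities are entrywise. The other problem maximizes $\|WH\|_1$ subject to $WH\le V$. If $V$ has an exact NMF of size $K$, the optimal solutions of both problems are its exact NMFs. We assume throughout that $V$ has no zero row or column, since deleting those does not change $\opt_K(V)$.

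Two facts about~\eqref{eq:nmo} are established in~\cite{source}. For $K=1$, it is equivalent to a second-order cone program. For every $K$, it is a concave minimization over a convex set, and successive linearization decreases the Frank--Wolfe gap at rate $\mathcal O(1/i)$. This leaves two questions. How good are the points found in this way? And how much of the tractability of the case $K=1$ survives for $K\ge2$?

\subsection{Computational complexity}

Exact NMF is NP-hard when $K$ is part of the input~\cite{vavasis}, and polynomial when $K$ is fixed~\cite{agkm,moitra}. Several approximate models are NP-hard at fixed rank: under-approximation at rank one~\cite{nmu}, the two-sided $\ell_1$ model at rank one~\cite{l1nmf}, and the Frobenius model at rank two~\cite{vandaele}. We know of no approximation guarantee or hardness result for~\eqref{eq:nmo} with $K\ge2$.

Our lower bound rests on a gap between matrices that are almost block diagonal and matrices without a large zero submatrix. For two blocks, gaps of this type were derived from strengthenings of the Unique Games Conjecture~\cite{bansalkhot,bicover} and from the Small Set Expansion Hypothesis~\cite[Lemma~9]{manurangsi}. We start instead from the NP-hardness of approximating uniform sparsest cut, due to OpenAI~\cite{openai}, in the form stated by Rashkovits~\cite{rashkovits}. The same source has been used for densest subgraphs~\cite{rashkovits} and for treewidth and minimum bisection~\cite{bonnet}.

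\subsection{Contribution and outline of the paper}

Our main result answers both questions with the same number.

\begin{theorem}\label{thm:main}
Let $K\ge2$.
\begin{enumerate}[(a)]
\item Every Karush--Kuhn--Tucker (KKT) point and every local minimizer $(W,H)$ of~\eqref{eq:nmo} satisfies
\[
\|WH\|_1\le\opt_1(V)\le K\opt_K(V).
\]
\item From any feasible starting point, the safeguarded successive linearization method (Algorithm~\ref{alg}) satisfies $\|W^{(i)}H^{(i)}\|_1\le(1+\mathcal O(1/i))\,K\opt_K(V)$.
\item Fix $K$, an integer $R\ge K$ and $\varepsilon>0$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm computes, for every binary $V$, a real matrix $M\ge V$ with $\rank(M)\le R$ and $\|M\|_1\le(K-\varepsilon)\opt_K(V)$.
\end{enumerate}
\end{theorem}

Hence the rank-one conic program of~\cite{source} has the best possible worst-case ratio at every fixed rank, and every stationary point of the nonconvex problem is at least as good. On the hard instances, $K$ factors can reduce the objective almost $K$-fold, and yet it is NP-hard to improve on one factor by a fixed percentage.

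In Section~\ref{sec:landscape}, we prove (a) by constructing an explicit descent path. In Section~\ref{sec:algo}, we use this path to prove (b). In Section~\ref{sec:hard}, we prove (c), and we show that under-approximation has no constant ratio (Corollary~\ref{cor:under}). The main step there is a gap amplification that turns one fixed gap for cuts into the optimal gap for $K$ blocks. Two of its ingredients are borrowed. The idea of making an event rare by a long conjunction, and then adding up many such events, comes from~\cite{openai}. The two inductions on coordinates follow Talagrand's method~\cite{talagrand}.

\begin{remark}[Scope]
Part (c) uses one external hardness result, Theorem~\ref{thm:cut}. It comes from the 2026 preprints~\cite{openai,rashkovits}, and we do not reprove it. All ratios refer to the objective $\|WH\|_1$ of~\cite{source}. Since $\|M\|_1=\|V\|_1+\|M-V\|_1$ for $M\ge V$, part (c) also holds for the residual $\|M-V\|_1$. Parts (a) and (b) do not give a ratio for the residual.
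\end{remark}

\section{A global bound for the stationary points}\label{sec:landscape}

We first compare the rank-one problem with the rank-$K$ problem. We then show that no stationary point is worse than the rank-one optimum.

\subsection{Rank-one over-approximation}

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors in which every coordinate of a vector is at most its norm in absolute value. We use it as follows.

\begin{lemma}\label{lem:auerbach}
A real matrix $M$ of rank $R$ has a factorization $M=XY$ with inner dimension $R$, $\|X_{:k}\|_1=1$ and $|Y_{kn}|\le\|M_{:n}\|_1$ for all $k,n$. If $M\ge V$, then $\opt_1(V)\le R\|M\|_1$. In particular, $\opt_1(V)\le K\opt_K(V)$.
\end{lemma}

\begin{proof}
Apply Auerbach's lemma to the column space of $M$ with the $\ell_1$ norm. Then $M_{fn}\le\|X_{f:}\|_1\|M_{:n}\|_1$. The right-hand side is a nonnegative rank-one matrix whose entries sum to $R\|M\|_1$.
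\end{proof}

\subsection{A descent path}

Write an optimal rank-one over-approximation as $\opt_1(V)\,uv^\top$, where $u$ and $v$ are probability vectors. Let $(W,H)$ be feasible for~\eqref{eq:nmo}, and set
\[
M=WH,\qquad s=\|M\|_1,\qquad p_f=\frac{\|M_{f:}\|_1}{s},\qquad q_n=\frac{\|M_{:n}\|_1}{s},\qquad \Delta=\log\frac{s}{\opt_1(V)}.
\]
The vectors $u,v,p,q$ are positive because $V$ has no zero row or column. For $t\in[0,\frac12]$, define
\begin{equation}\label{eq:path}
W_{fk}(t)=e^{-t\Delta}\Big(\frac{u_f}{p_f}\Big)^{t}\big((1-t)W_{fk}+t\,p_f\|W_{:k}\|_1\big),
\qquad
H_{kn}(t)=\Big(\frac{v_n}{q_n}\Big)^{t}H_{kn}.
\end{equation}
This is a smooth path starting at $(W,H)$. Since $2t\le1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_f p_f\Big(\frac{u_f}{p_f}\Big)^{2t}\le1,\qquad \sum_n q_n\Big(\frac{v_n}{q_n}\Big)^{2t}\le1.
\end{equation}

\begin{lemma}\label{lem:path}
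For $t\in[0,\frac12]$, the pair $(W(t),H(t))$ is feasible and $\|W(t)H(t)\|_1\le e^{-t\Delta}s$.
\end{lemma}

\begin{proof}
We have $\sum_k\|W_{:k}\|_1H_{kn}=sq_n$. The weighted arithmetic-geometric mean inequality therefore gives
\[
\big(W(t)H(t)\big)_{fn}
=\Big(\frac{\opt_1(V)u_fv_n}{sp_fq_n}\Big)^{t}\big((1-t)M_{fn}+t\,sp_fq_n\big)
\ge \big(\opt_1(V)u_fv_n\big)^{t}M_{fn}^{1-t}\ge V_{fn}.
\]
The matrix $P=(1-t)M/s+t\,pq^\top$ is a probability distribution with marginals $p$ and $q$. By the Cauchy--Schwarz inequality and~\eqref{eq:jensen},
\[
\|W(t)H(t)\|_1=e^{-t\Delta}s\sum_{f,n}P_{fn}\Big(\frac{u_f}{p_f}\Big)^{t}\Big(\frac{v_n}{q_n}\Big)^{t}\le e^{-t\Delta}s. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that $\Delta>0$. By Lemma~\ref{lem:path}, the derivative of the objective along~\eqref{eq:path} at $t=0$ is at most $-s\Delta<0$. So $(W,H)$ is not a local minimizer.

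At a KKT point, the gradient of the objective is a nonnegative combination of the gradients of the active constraints, written in the form $\ge0$. Each of these has a nonnegative derivative along a feasible path, and hence so does the objective. So $(W,H)$ is not a KKT point either. The second inequality in (a) is Lemma~\ref{lem:auerbach}.
\end{proof}

The bound is attained. For $V=I_K$ we have $\opt_K(V)=K$. The pair with all entries equal to $1/\sqrt K$ is a KKT point with multiplier matrix $KI_K$, and its value is $K^2$.

\section{Convergence of successive linearization}\label{sec:algo}

The method of~\cite{source} uses the squares of the entries of $W$ and $H$ as variables. In these variables, the linearization of the objective at a positive pair $(W,H)$ is
\[
\Psi(W',H'\mid W,H)=\frac12\sum_{k}\Big(\|H_{k:}\|_1\sum_f\frac{(W'_{fk})^2}{W_{fk}}+\|W_{:k}\|_1\sum_n\frac{(H'_{kn})^2}{H_{kn}}\Big).
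\]
The Cauchy--Schwarz and arithmetic-geometric mean inequalities give $\Psi(W',H'\mid W,H)\ge\|W'H'\|_1$, with equality at $(W',H')=(W,H)$.

For $\eta\in[0,1]$, let $\mathcal Q_\eta$ be the set of feasible pairs of~\eqref{eq:nmo} such that
\begin{equation}\label{eq:safe}
W_{fk}\ge\eta W_{fl}\quad\text{and}\quad H_{kn}\ge\eta H_{ln}\qquad\text{for all }f,n,k,l.
\end{equation}
These constraints are linear in the squared variables, so each step of Algorithm~\ref{alg} is still a second-order cone program. The choice $\eta=0$ gives the step of~\cite{source}. For $\eta>0$, every pair in $\mathcal Q_\eta$ is positive, so the linearization is always defined.

\begin{algorithm}[ht]
\caption{Safeguarded successive linearization}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $V$, $K$, a parameter $\eta\in(0,1]$, and $(W^{(0)},H^{(0)})\in\mathcal Q_\eta$.
\FOR{$i=1,2,\dots$}
\STATE $(W^{(i)},H^{(i)})\leftarrow$ a minimizer of $\Psi(\cdot,\cdot\mid W^{(i-1)},H^{(i-1)})$ over $\mathcal Q_\eta$.
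\ENDFOR
\end{algorithmic}
\end{algorithm}

The safeguard increases the optimal value by a factor of at most $(1+\eta K)^2$. To see this, scale an optimal pair so that $\|W_{:k}\|_1=\|H_{k:}\|_1=s_k$. Replace $W_{fk}$ by $\max\{W_{fk},\eta\max_lW_{fl}\}$, and do the same for $H$. The new pair is in $\mathcal Q_\eta$, and its value is at most $\sum_k(s_k+\eta\sum_ls_l)^2\le(1+\eta K)^2\sum_ks_k^2$.

We first analyze one step, allowing $\eta=0$.

\begin{lemma}\label{lem:step}
Let $\eta\in[0,1]$, let $(W,H)\in\mathcal Q_\eta$ be positive with $\Delta>0$, and put $\kappa=\max_{f,k}p_f\|W_{:k}\|_1/W_{fk}$. Every minimizer $(W',H')$ of $\Psi(\cdot,\cdot\mid W,H)$ over $\mathcal Q_\eta$ satisfies
\[
\log\frac{\|W'H'\|_1}{\opt_1(V)}\le\Delta-\frac{\Delta^2}{2\kappa+4\Delta}.
\]
\end{lemma}

\begin{proof}
Summing~\eqref{eq:safe} over $f$ gives $\|W_{:k}\|_1\ge\eta\|W_{:l}\|_1$. Hence the path~\eqref{eq:path} stays in $\mathcal Q_\eta$. We have $\sum_k\|H_{k:}\|_1W_{fk}=sp_f$ and $\sum_k\|H_{k:}\|_1\|W_{:k}\|_1=s$. Expanding the square gives
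\[
\sum_k\|H_{k:}\|_1\frac{\big((1-t)W_{fk}+tp_f\|W_{:k}\|_1\big)^2}{W_{fk}}
\le sp_f\big((1-t)^2+2t(1-t)+\kappa t^2\big)\le sp_f\,e^{\kappa t^2}.
\]
Together with~\eqref{eq:jensen}, we obtain
\[
\sum_{k,f}\|H_{k:}\|_1\frac{W_{fk}(t)^2}{W_{fk}}\le s\,e^{-2t\Delta+\kappa t^2},
\qquad
\sum_{k,n}\|W_{:k}\|_1\frac{H_{kn}(t)^2}{H_{kn}}\le s.
\]
The pair $(cW(t),H(t)/c)$ is in $\mathcal Q_\eta$ for every $c>0$. For the best $c$, its value of $\Psi$ is the geometric mean of these two sums. Therefore
\[
\|W'H'\|_1\le\Psi(W',H'\mid W,H)\le s\,e^{-t\Delta+\kappa t^2/2}.
\]
Take $t=\Delta/(\kappa+2\Delta)\le\frac12$. Then $\kappa t\le\Delta$, so the exponent is at most $-t\Delta/2$.
\end{proof}

The next theorem is the quantitative form of Theorem~\ref{thm:main}(b). Its constant involves only $\eta$ and the initial value.

\begin{theorem}\label{thm:rate}
Let $\Delta_i=\log\big(\|W^{(i)}H^{(i)}\|_1/\opt_1(V)\big)$ and $C=2\eta^{-2}+4\max\{\Delta_0,0\}$. The iterates of Algorithm~\ref{alg} satisfy
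\[
\|W^{(i)}H^{(i)}\|_1\le e^{C/i}\opt_1(V)\le e^{C/i}K\opt_K(V)\qquad\text{for all } i\ge1.
\]
\end{theorem}

\begin{proof}
Since $\Psi$ majorizes the objective and is tight at the current iterate, the sequence $\Delta_i$ is nonincreasing. We may thus assume $\Delta_0\ge\dots\ge\Delta_i>0$.

At any iterate, $p_f$ is a convex combination of the numbers $W_{fl}/\|W_{:l}\|_1$. By~\eqref{eq:safe}, each of them is at most $\eta^{-2}W_{fk}/\|W_{:k}\|_1$, so $\kappa\le\eta^{-2}$. For $j<i$, Lemma~\ref{lem:step} gives
\[
\frac1{\Delta_{j+1}}-\frac1{\Delta_j}\ge\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^2}\ge\frac1C .
\]
Summing over $j$ yields $\Delta_i\le C/i$.
\end{proof}

\section{Optimality of the ratio $K$}\label{sec:hard}

Let $\delta>0$, and let $V$ be a binary $N\times N$ matrix.
\begin{itemize}
\item $V$ is \emph{$(K,\delta)$-split} if its indices can be partitioned into $I_0,I_1,\dots,I_K$, with $|I_0|\le\delta N$ and $|I_k|\le(\frac1K+\delta)N$ for $k\ge1$, so that $V$ vanishes on $I_k\times I_l$ for all distinct $k,l\ge1$.
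\item $V$ is \emph{$\delta$-mixing} if every submatrix with at least $\delta N$ rows and at least $\delta N$ columns contains a $1$.
\end{itemize}

\begin{theorem}\label{thm:gap}
Fix $K\ge2$ and a rational $\delta\in(0,1)$. Unless $\mathbf P=\mathbf{NP}$, no polynomial-time algorithm distinguishes $(K,\delta)$-split matrices from $\delta$-mixing matrices. This holds for symmetric matrices with unit diagonal.
\end{theorem}

We prove this theorem in Sections~\ref{sec:cut}--\ref{sec:matrix} and return to NMO in Section~\ref{sec:back}.

\subsection{The cut problem}\label{sec:cut}

An instance consists of a finite set $X$, a rational probability distribution $\mu$ on $X$, and rational capacities $c_{xy}\ge0$ on the unordered pairs. For $T\subseteq X$, let $\cut(T)$ be the total capacity of the pairs with exactly one element in $T$. Put $\tau=1/20000$.

\begin{theorem}[\cite{openai}, in the form of {\cite[Problem~1 and Section~3.7]{rashkovits}}]\label{thm:cut}
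There is a rational constant $L>0$ such that, for instances of total capacity at most $L$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item YES: some $S\subseteq X$ has $\tau\le\mu(S)\le1-\tau$ and $\cut(S)\le1$.
\item NO: every $T\subseteq X$ has $\cut(T)\ge\frac{64}{\tau}\mu(T)(1-\mu(T))$.
\end{itemize}
\end{theorem}

In the YES case we may assume $\mu(S)\le\frac12$, by taking a complement. In the NO case we only use that
\begin{equation}\label{eq:no}
\cut(T)\ge8\qquad\text{whenever}\qquad \tau/4\le\mu(T)\le3/4 .
\end{equation}
Hardness with this weaker NO condition also follows from the Small Set Expansion Hypothesis, by~\cite[Theorem~3.5]{rst}.

\subsection{From cuts to hitting probabilities}

A \emph{hitting instance} consists of a finite probability space $(\Omega,\pi)$, an explicitly given distribution of a random nonempty set $Q\subseteq\Omega$, and two numbers $0<p_1\le p_2\le1$. For $\gamma\in(0,\frac12]$, consider the following properties.
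\begin{itemize}
\item[(Y)] Some $S\subseteq\Omega$ has $p_1\le\pi(S)\le2p_1$ and $\Pp(Q\cap S\ne\emptyset)\le p_2$.
\item[(N)] Every $T\subseteq\Omega$ with $\pi(T)\ge\gamma p_1$ has $\Pp(Q\cap T\neq\emptyset)\ge p_2/\gamma$.
\end{itemize}
The first step produces this gap for arbitrarily small $\gamma$, at the price of making $p_1$ small.

\begin{lemma}\label{lem:hit}
Fix $\gamma\in(0,\frac12]$. From an instance of Theorem~\ref{thm:cut}, one can construct in polynomial time a list of hitting instances whose length and whose parameters $p_1,p_2$ depend only on $\gamma$. In the YES case, one of them satisfies (Y). In the NO case, all of them satisfy (N).
\end{lemma}

\begin{proof}
\emph{Construction.} Set
\[
\zeta=\frac{\tau^2}{1024(L+1)},\qquad \rho=\zeta^2,\qquad t=\big\lceil2\zeta^{-3}\log(1/\gamma)\big\rceil .
\]
Let $Z$ be the pair $\{x,y\}$ with probability $\zeta c_{xy}$. With the remaining probability, let $Z$ be a singleton drawn from $\mu$. Let $\nu$ be the distribution of a uniformly chosen element of $Z$. For all $T\subseteq X$,
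\begin{equation}\label{eq:Z}
\Pp(Z\cap T\ne\emptyset)=\nu(T)+\frac\zeta2\cut(T),\qquad |\nu(T)-\mu(T)|\le\zeta L .
\end{equation}
Let $Y$ equal $Z$ with probability $\rho$, and the whole set $X$ otherwise. Take $\Omega=X^t$, $\pi=\nu^{\otimes t}$ and $Q=Y_1\times\dots\times Y_t$, with independent copies of $Y$. For each multiple $a$ of $\tau/(4t)$ in $[\tau/2,3/5]$, output this space with
\[
p_1=a^t,\qquad p_2=b^t,\qquad\text{where } b=1-\rho(1-a-\zeta)\in[a,1].
\]

\emph{YES case.} By~\eqref{eq:Z}, one of the values of $a$ satisfies $a\le\nu(S)\le a+\tau/(4t)$. Then $p_1\le\pi(S^t)\le(1+\frac1{2t})^tp_1\le2p_1$. Since $\tau/(4t)\le\zeta/2$ and $\cut(S)\le1$, we also have $\Pp(Y\cap S\ne\emptyset)\le b$. Thus $S^t$ satisfies (Y).

\emph{NO case.} Fix $a$ and put $\theta=\rho a$. We claim that every $g:X\to\R_+$ satisfies
\begin{equation}\label{eq:one}
\E\big[(\max\nolimits_Y g)^\theta\big]\ge b\,e^{\zeta^3}\Big(\frac{\E_\nu g}{a}\Big)^{\theta}.
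\end{equation}
We may assume $\E_\nu g>0$ and $\max_Xg=1$. Let $T=\{g\ge\zeta\}$ and $s=\nu(T)+\zeta$, so that $\E_\nu g\le s$. Since $\zeta^\theta\ge1-\rho\log(1/\zeta)$,
\[
\E\big[(\max\nolimits_Zg)^\theta\big]\ge\zeta^\theta\,\Pp(Z\cap T\neq\emptyset)\ge\nu(T)+\frac\zeta2\cut(T)-\rho\log(1/\zeta).
\]
We now use $\log(1-z)\ge-z-z^2$ on $[0,\frac12]$ and $\rho(1+\log(1/\zeta))\le\zeta$ to get
\[
\log\E\big[(\max\nolimits_Yg)^\theta\big]\ge\rho\Big(s-1-2\zeta+\frac\zeta2\cut(T)\Big).
\]
On the other hand, $\log z\le2(\sqrt z-1)$ gives
\[
\theta\log\frac{\E_\nu g}{a}\le\rho\big(s-a-(\sqrt s-\sqrt a)^2\big),
\]
and $\log(be^{\zeta^3})\le\rho(a-1+2\zeta)$. So~\eqref{eq:one} follows once we show that
\begin{equation}\label{eq:either}
\frac\zeta2\cut(T)+(\sqrt s-\sqrt a)^2\ge4\zeta .
\end{equation}
If $\tau/4\le\mu(T)\le3/4$, this follows from~\eqref{eq:no}. Otherwise, $|s-\mu(T)|\le\zeta(L+1)\le\tau/8$ and $a\in[\tau/2,3/5]$ imply $|s-a|\ge\tau/8$. As $\sqrt s+\sqrt a\le2$, the second term in~\eqref{eq:either} is then at least $\tau^2/256\ge4\zeta$. This proves the claim.

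We next show by induction on $j$ that every $T\subseteq X^j$ satisfies
\[
\Pp\big((Y_1\times\dots\times Y_j)\cap T\ne\emptyset\big)\ge\big(be^{\zeta^3}\big)^j\Big(\frac{\nu^{\otimes j}(T)}{a^j}\Big)^\theta .
\]
The case $j=0$ is trivial. For $j\ge1$, let $T_x\subseteq X^{j-1}$ be the section of $T$ with first coordinate $x$. Given $Y_1$, the probability of meeting $T$ is at least the maximum over $x\in Y_1$ of the probability that $Y_2\times\dots\times Y_j$ meets $T_x$. Apply the induction hypothesis to each $T_x$, and then~\eqref{eq:one} to $g(x)=\nu^{\otimes(j-1)}(T_x)$.

For $j=t$ and $\pi(T)\ge\gamma p_1$, the resulting bound is at least $p_2\gamma^{-2}\gamma^\theta\ge p_2/\gamma$. This is (N).
\end{proof}

\subsection{A concentration inequality}

Fix a hitting instance, and let $\bot$ be a blank symbol outside $\Omega$. A random \emph{record} $\xi$ of length $m$ consists of the following independent data:
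\begin{itemize}
\item letters $x_1,\dots,x_m$, each equal to $\bot$ with probability $\frac12$ and drawn from $\pi$ otherwise;
\item list~1, an infinite sequence of singletons $\{x\}$ with $x$ drawn from $\pi$;
\item list~2, an infinite sequence of copies of $Q$.
\end{itemize}
To compare two records $\xi$ and $\xi'$, we process the positions $i=1,\dots,m$ in order, and choose one of the following moves at each position.
\begin{enumerate}[(M1)]
\item Pay $0$ if $x_i=x'_i$, and pay $1$ otherwise.
\item Choose $j\in\{1,2\}$, and let $J$ be the first unused set in list $j$ of $\xi$. This move requires $x_i=\bot$ and $x_i'\in J\cup\{\bot\}$. Mark $J$ as used and pay $p_j$.
\item Proceed as in (M2), with $\xi$ and $\xi'$ exchanged.
\end{enumerate}
Let $D(\xi,\xi')$ be the least total payment. It is symmetric, vanishes when $\xi=\xi'$, and depends only on the letters and the first $m$ sets of each list.

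The prices are chosen so that, under (Y), a bounded payment typically changes the number of letters in $S$ by a bounded amount. Under (N), we show that a bounded payment connects any two large sets of records. The three prices deal with different scales: $1$ with subsets of $\Omega$ of measure much less than $p_1$, $p_1$ with those of much larger measure, and $p_2$ with those in between.

\begin{lemma}\label{lem:conc}
Assume (N). Let $A$ and $B$ be sets of records of length $m$, each determined by finitely many coordinates. If $d\in\R$ and $D(\xi,\xi')\ge d$ for all $\xi\in A$ and $\xi'\in B$, then
\[
\Pp(A)\,\Pp(B)\le\exp\big(\gamma p_1m-d/32\big).
\]
\end{lemma}

\begin{proof}
Put $\lambda=1/32$, and assume $\Pp(A)\Pp(B)>0$. We use induction on $m$. For $m=0$ we have $d\le0$, and the bound holds. Let $m\ge1$ and $C=\exp(\gamma p_1(m-1)-\lambda d)$.

\emph{Sections.} Let $A_x$ be obtained by taking the records of $A$ with first letter $x$ and deleting that letter. Let $A^j_J$ be obtained by taking the records of $A_\bot$ whose list $j$ starts with $J$ and deleting that set. By independence, $\Pp(A_\bot)=\E_J\,\Pp(A^j_J)$, where $J$ is distributed as an entry of list $j$. Define the sections of $B$ in the same way. Applying (M1) or (M2) at the first position, and then the induction hypothesis, gives
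\begin{align}
\Pp(A_x)\Pp(B_y)&\le Ce^{\lambda\mathbf 1[x\ne y]}&&\text{for } x,y\in\Omega\cup\{\bot\},\label{eq:m1}\\
\Pp(A^j_J)\Pp(B_y)&\le Ce^{\lambda p_j}&&\text{for } y\in J\cup\{\bot\}.\label{eq:m2}
\end{align}
By (M3), the same holds with $A$ and $B$ exchanged.

\emph{Normalization.} Let $\alpha=\max\{\Pp(A_\bot),e^{-\lambda}\max_{x\in\Omega}\Pp(A_x)\}$, and define $\beta$ likewise from $B$. By~\eqref{eq:m1}, $\alpha\beta\le C$. Increase $\beta$ until $\alpha\beta=C$, and put $\varphi(x)=\Pp(A_x)/\alpha$ and $\psi(x)=\Pp(B_x)/\beta$. Then $\varphi(\bot),\psi(\bot)\le1$. On $\Omega$, we have $\varphi,\psi\le e^\lambda$ and $\varphi\psi\le1$.

Define $g,h:\Omega\to[0,\lambda]$ by $g=\log\max\{\varphi,1\}$ and $h=\log\max\{\psi,1\}$. By symmetry, we may assume $\E_\pi g^2\le\E_\pi h^2$. With $z=\varphi(\bot)\psi(\bot)\le1$, we have
\[
\varphi(\bot)+\psi(\bot)\le1+z,\qquad
\varphi+\psi\le2\cosh(\max\{g,h\})\le2+2g^2+2h^2\quad\text{on }\Omega .
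\]
Averaging over the first letter gives
\begin{equation}\label{eq:avg}
\sqrt{\frac{\Pp(A)\Pp(B)}{C}}=\sqrt{\E\varphi\;\E\psi}\le\frac{\E\varphi+\E\psi}{2}\le1-\frac{1-z}{4}+\E_\pi h^2 .
\end{equation}
It suffices to bound the right-hand side by $1+\gamma p_1/2$.

\emph{Effect of the lists.} Let $G_j=\E_J\max_Jh\in[0,\lambda]$, where $J$ is an entry of list $j$. In particular, $G_1=\E_\pi h$ and $\E_\pi h^2\le\lambda G_1$. For every $J$,
\[
\frac{\Pp(A^j_J)}{\alpha}\,\psi(\bot)\le\exp\big(\lambda p_j-\max\nolimits_Jh\big).
\]
Indeed, if $\max_Jh=0$, this is~\eqref{eq:m2} with $y=\bot$. Otherwise, use~\eqref{eq:m2} with $y$ maximizing $h$ on $J$, together with $\psi(\bot)\le1$. Averaging over $J$ and using $e^{-w}\le1-w/2$ on $[0,1]$, we get $z\le\exp(\lambda p_j-G_j/2)$. Consequently,
\begin{equation}\label{eq:gain}
G_j\ge4\lambda p_j\quad\Longrightarrow\quad\frac{1-z}4\ge\frac{1-e^{-G_j/4}}{4}\ge\frac{G_j}{32}=\lambda G_j .
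\end{equation}

\emph{Three cases.} If $G_1\ge4\lambda p_1$, then~\eqref{eq:gain} bounds~\eqref{eq:avg} by $1$. If $G_1<4\lambda p_1$ and $G_2\ge4\lambda p_2$, then $G_2>G_1$ because $p_2\ge p_1$, and~\eqref{eq:gain} again bounds~\eqref{eq:avg} by $1$.

It remains to treat $G_1<4\lambda p_1$ and $G_2<4\lambda p_2$. Let $T=\{h>4\gamma\lambda\}$. Then
\[
\Pp(Q\cap T\neq\emptyset)\le \frac{G_2}{4\gamma\lambda}<\frac{p_2}{\gamma},
\]
so (N) gives $\pi(T)<\gamma p_1$. Hence
\[
\E_\pi h^2\le\lambda^2\pi(T)+4\gamma\lambda G_1\le17\lambda^2\gamma p_1\le\gamma p_1/2,
\]
which completes the induction.
\end{proof}

\subsection{Construction of the matrix}\label{sec:matrix}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose, in this order, the constants
\[
\delta_0=\frac\delta3,\quad r=\Big\lceil64\Big(1+\log\frac1{\delta_0}\Big)\Big\rceil,\quad
w=r+\Big\lceil\frac{3r}{\delta_0}\Big\rceil,\quad \sigma=\frac{2K(w+1)}{\delta_0},\quad \gamma=\frac1{\sigma^2+1}.
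\]
Apply Lemma~\ref{lem:hit} with this $\gamma$. For each hitting instance in the list, take $m=\lceil\sigma^2/p_1\rceil$. Then $m$ is a constant, $p_1m\ge\sigma^2$ and $\gamma p_1m\le1$.

Let $\mathcal R$ be the set of records of length $m$ with both lists cut after $m$ entries. It has polynomial size, and the probabilities and the values of $D$ can be computed in polynomial time. Put $N=\lceil|\mathcal R|/\delta_0\rceil$. Make $\lfloor N\Pp(\xi)\rfloor$ or $\lceil N\Pp(\xi)\rceil$ copies of each $\xi\in\mathcal R$, so that there are $N$ copies in total. For any set of records, its fraction of the copies differs from its probability by at most $\delta_0$. Index the rows and columns of $V$ by the copies, and set
\[
V_{\xi\xi'}=1\ \text{ if } D(\xi,\xi')\le r,\qquad V_{\xi\xi'}=0\ \text{ otherwise}.
\]
This matrix is symmetric and has unit diagonal.

\emph{(N) implies that $V$ is $\delta$-mixing.} A zero submatrix with at least $\delta N$ rows and columns would give sets $A,B$ of records with $\Pp(A),\Pp(B)\ge\delta_0$ and $D>r$ on $A\times B$. Lemma~\ref{lem:conc} would then give $\delta_0^2\le e^{1-r/32}\le\delta_0^2/e$, a contradiction.

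\emph{(Y) implies that $V$ is $(K,\delta)$-split.} Let $\ell(\xi)$ be the number of letters of $\xi$ in $S$. Let $e(\xi)$ be the total number of sets meeting $S$ among the first $\min\{m,\lfloor r/p_j\rfloor\}$ entries of list $j$, for $j=1,2$. By (Y), $\E\,e(\xi)\le2r+r=3r$. We claim that
\begin{equation}\label{eq:lip}
D(\xi,\xi')\le r\quad\Longrightarrow\quad\ell(\xi')-\ell(\xi)\le r+e(\xi).
\end{equation}
Indeed, consider a position with $x_i'\in S$ and $x_i\notin S$. Either it costs $1$ under (M1), or it uses under (M2) a set of $\xi$ that meets $S$. With a total payment of at most $r$, only the first $\lfloor r/p_j\rfloor$ sets of list $j$ can be used. This proves~\eqref{eq:lip}.

The variable $\ell$ is binomial with parameters $m$ and $\pi(S)/2$, so its variance is at least $p_1m/4\ge\sigma^2/4$. Each value of a binomial variable has probability at most the inverse of its standard deviation, hence here at most $2/\sigma$.

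For $1\le k<K$, let $z_k$ be the least integer with $\Pp(\ell\le z_k)\ge k/K$, and put $z_0=-\infty$ and $z_K=+\infty$. Let $I_0$ consist of the records with $e(\xi)>3r/\delta_0$, or with $z_k\le\ell(\xi)\le z_k+w$ for some $1\le k<K$. For $1\le k\le K$, let $I_k$ consist of the other records with $z_{k-1}<\ell(\xi)<z_k$. Then $\Pp(I_k)\le1/K$ for $k\geq 1$, and Markov's inequality gives
\[
\Pp(I_0)\le\delta_0+\frac{2K(w+1)}{\sigma}=2\delta_0 .
\]
If $\xi\in I_k$ and $\xi'\in I_l$ with $1\le k<l$, then $\ell(\xi')-\ell(\xi)>w\ge r+e(\xi)$. By~\eqref{eq:lip}, $V_{\xi\xi'}=V_{\xi'\xi}=0$. Passing to the copies gives the required partition.

Thus, in the YES case of Theorem~\ref{thm:cut}, one of the constructed matrices is split, and in the NO case all of them are mixing. Running a distinguishing algorithm on each matrix would decide the cut problem in polynomial time.
\end{proof}

\subsection{Consequences for the two formulations}\label{sec:back}

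It remains to show that, for a mixing matrix, no over-approximation of bounded rank is much better than the all-one matrix.

\begin{lemma}\label{lem:sound}
For every integer $R\ge1$ and $\varepsilon\in(0,1)$, the following holds for all sufficiently small $\delta>0$. If $V$ is $\delta$-mixing, $M\ge V$ and $\rank(M)\le R$, then $\|M\|_1>(1-\varepsilon)N^2$.
\end{lemma}

\begin{proof}
We may assume $\|M\|_1\le N^2$. Take $M=XY$ as in Lemma~\ref{lem:auerbach}, padded with zeros to inner dimension $R$, and put $x_f=NX_{f:}$ and $y_n=Y_{:n}/N$. Then $M_{fn}=\langle x_f,y_n\rangle$, and the averages of $\|x_f\|_1$ and of $\|y_n\|_1$ are at most $R$.

Let $\Lambda=8R/\varepsilon$, and discard the rows and columns whose vector has $\ell_1$ norm above $\Lambda$. This removes a fraction at most $\varepsilon/8$ of each. Partition the $\ell_1$ ball of radius $\Lambda$ in $\R^R$ into $\Gamma=\Gamma(R,\varepsilon)$ cells of $\ell_\infty$ diameter at most $\varepsilon/(8\Lambda)$. Group the rows by the cell containing $x_f$, and the columns by the cell containing $y_n$. On the product of two groups, $M$ varies by at most $\varepsilon/4$.

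Let $\delta\le\varepsilon/(8\Gamma)$, and discard the groups with fewer than $\delta N$ elements. This removes another fraction at most $\varepsilon/8$ of the rows and of the columns. Every product of two remaining groups contains a $1$ of $V$, so $M\ge1-\varepsilon/4$ on it. Since $M\ge0$, we conclude that $\|M\|_1\ge(1-\varepsilon/4)^3N^2>(1-\varepsilon)N^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If $V$ is $(K,\delta)$-split, let the $k$th column of $W$ be the indicator vector of $I_k\cup I_0$, and let $H=W^\top$. Then $WH\ge V$, so
\[
\opt_K(V)\le K\Big(\frac1K+2\delta\Big)^2N^2=(1+2K\delta)^2\,\frac{N^2}{K}.
\]
We may assume $\varepsilon<1$. Put $\varepsilon'=\varepsilon/(2K)$. Choose $\delta$ small enough for Lemma~\ref{lem:sound} with parameters $R$ and $\varepsilon'$, and such that $(1-\varepsilon/K)(1+2K\delta)^2\le1-\varepsilon'$.

An algorithm with ratio $K-\varepsilon$ returns a matrix with $\|M\|_1\le(1-\varepsilon')N^2$ on split inputs. By Lemma~\ref{lem:sound}, it cannot do so on mixing inputs. Theorem~\ref{thm:gap} then gives $\mathbf P=\mathbf{NP}$.
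\end{proof}

The same instances show that the two formulations of~\cite{source} behave very differently.

\begin{corollary}\label{cor:under}
Fix $K\ge1$. Unless $\mathbf P=\mathbf{NP}$, the maximum of $\|WH\|_1$ over nonnegative factors of inner dimension $K$ with $WH\le V'$ cannot be approximated within any constant factor in polynomial time, even for positive matrices $V'$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:gap} with two blocks and $\delta<\frac14$. Let $V'$ equal $1$ where $V=0$, and $\delta^2$ where $V=1$. If $V$ is split, the indicator matrix of $I_1\times I_2$ is a rank-one under-approximation of $V'$ with value at least $(\frac12-2\delta)^2N^2$.

Suppose that $V$ is mixing. Each rank-one term $xy^\top$ of $WH$ is at most $V'\le1$, so we can scale it to have $x,y\le1$. The matrix $V$ vanishes on $\{x>\delta\}\times\{y>\delta\}$. Hence one of these two sets has fewer than $\delta N$ elements, and $\|xy^\top\|_1\le2\delta N^2$. Thus $\|WH\|_1\le2K\delta N^2$. The ratio between the two cases tends to infinity as $\delta\to0$.
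\end{proof}

In particular, unless $\mathbf P=\mathbf{NP}$, the tractability of positive rank-one under-approximation mentioned in~\cite[Section~2.2.1]{source} does not extend to the objective $\|WH\|_1$.

\section{Conclusion}

We showed that the approximation threshold of rank-$K$ NMO is $K$. The ratio is achieved by the rank-one conic program and by every stationary point, and safeguarded successive linearization approaches it at rate $\mathcal O(1/i)$. Any smaller ratio is NP-hard, even with any constant number of additional factors. Under-approximation has no constant ratio.

The following questions remain open.
\begin{itemize}
\item Does Theorem~\ref{thm:rate} hold without the safeguard? Lemma~\ref{lem:step} covers the original step, but we have no bound on $\kappa$ along its iterates.
\item What is the best ratio when $K$ is part of the input and $V$ is promised to have an exact NMF of size $K$? Our hard instances do not satisfy this promise.
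\item What is the threshold for the residual $\|WH-V\|_1$ under the constraint $WH\ge V$? Our results show that it is at least $K$.
\end{itemize}

\end{document}
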